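# The Cost of Coherence on Large Squares in Conditional Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang and Zhou showed that the least excess Dirichlet energy of a joint particle realization of a two-parameter family of conditional measures has order $r^4$ on small squares around a point of nonzero curvature. We study the same quantity on squares of half-side $R\to\infty$, for doubly periodic families. Once the curvature is not identically zero, the order of growth depends only on the fundamental group of the compact quotient and its projection to $\mathbb Z^2$. For fibres with virtually abelian fundamental group, the exponent is an even integer computed by linear algebra. In general, every rate $R^q$ with rational $q\ge2$ occurs, and so does $R^2\log R$. In these examples the curvature has constant length, and the curvature lower bound of Wang, Zhang and Zhou stays $O(R^2)$. For an explicit three-dimensional fibre the growth is cubic, and we compute its leading constant.

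## 1. Introduction

Particles can follow a curve of probability measures at exactly the kinetic cost given by its Wasserstein speed [10]. For a two-parameter family, the optimal motions in the two directions may be incompatible, and a joint realization then costs more [3, 8, 9]. We ask how fast this extra cost grows with the parameter domain when the family repeats periodically.

We work in the setting of Wang, Zhang and Zhou [16]. The measures $\mu_y$, $y=(s,t)$, live on the compact level sets of a submersion $H:\mathcal X\to\mathbb R^2$. The coherence gap $\Delta_{\rm coh}(U)$ is the least expected Dirichlet energy of a random section with marginals $\mu_y$, minus the two direction-wise kinetic minima. The gap is positive exactly when the bracket $\Omega$ of the two optimal velocities is not identically zero, and its small-square exponent at a nonflat centre is always four [16].

Let $U_R=(-R,R)^2$. For periodic data the kinetic minima have order $R^2$. The gap is superadditive [9], so in the nonflat case it is at least $cR^2$. The ordered transport construction of [16] gives an upper bound of order $R^4e^{CR}$. We know of no earlier study of the growth between these bounds.

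We show that the growth is topological (Theorem 2.1). If the fibre has virtually abelian fundamental group, the exponent is an even integer (Theorem 2.2). Curves and surfaces give only the exponents two and four (Corollary 2.3). Nilmanifold fibres give every rational exponent $q\ge2$, as well as a logarithmic correction (Theorem 2.4). The same examples show that the curvature bound of [16], which has the correct order on small squares, can miss the gap by any power of $R$. These effects need moving level sets: a periodic family of positive densities on one fixed closed manifold has gap $O(R^2)$.

Informally, curvature is a source spread over the square, and a section must carry it to the boundary. In a torus fibre, a flux of size $a$ costs $a^2$. In our nilmanifolds of step $j$, it can be carried by a loop of length $a^{1/j}$ and costs $a^{2/j}$. For $j=2$ this is Monge's linear cost. For $j>2$ it is the concave cost of branched transport [1, 19], which also arises from the Ginzburg–Landau energy in a different regime [4].

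The closest geometric results concern Lipschitz sections of group extensions. For central extensions, their existence is characterized in [7] and studied further in [5], and it is related to the growth of primitives of differential forms [15]. Mosher proved that they exist when the kernel is non-elementary hyperbolic [13]. We measure the energy when such sections fail to exist. Dense sets of exponents are known for other invariants, including Dehn functions [2] and the growth of mapping class sets [11]. Our proofs borrow Moser's flow [12], projection onto a skeleton with averaging [6, 18], dyadic transport networks [19], and interpolation through jets [17].

Section 2 states the results, Section 3 constructs the examples, and Section 4 contains the proofs. Constants $c,C>0$ may depend on the data but not on $R$. We write $f\asymp g$ if $cg\le f\le Cg$ for all large $R$.

## 2. Main Results

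We first recall the energies of [16] in the periodic setting. We then describe what determines their growth and which rates occur.

### 2.1. Periodic chambers and transport energies

**Assumption 2.1 (Periodic chamber).** The space $(\mathcal X,g)$ is a smooth Riemannian manifold without boundary. The map $H:\mathcal X\to\mathbb R^2$ is a proper surjective submersion with connected fibres $M_y$. The probabilities $\mu_y$ on $M_y$ have jointly smooth, strictly positive densities. The group $\mathbb Z^2$ acts by isometries, $H(k\cdot x)=H(x)+k$, and $k$ carries $\mu_y$ to $\mu_{y+k}$.

Integrating $\mu_y$ against a smooth positive probability density in $y$ gives a reference law with coarea conditionals $\mu_y$. Hence the hypotheses of [16] hold on every square $U$.

For $i\in\{s,t\}$, let $v_i$ be the least-energy field with $dH(v_i)=e_i$ whose flow transports the family $\mu_y$. These fields are smooth and unique [16, Proposition 2.1], hence periodic. Put $\Omega=[v_s,v_t]$. The chamber is *nonflat* if $\Omega\not\equiv0$.

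A *section* over $U$ is an $H^1$ map $\sigma:U\to\mathcal X$ with $H\circ\sigma=\mathrm{id}$. A law $Q$ on sections is *admissible* if its expected energy is finite and $\sigma(y)$ has law $\mu_y$ for almost every $y$. Set

$$
\mathcal E(\sigma)=\frac12\int_U|d\sigma|^2\,dy,\qquad
\mathcal E_{\rm loc}(U)=\frac12\int_U\int_{M_y}\bigl(|v_s|^2+|v_t|^2\bigr)\,d\mu_y\,dy,
$$

$$
\Delta_{\rm coh}(U)=\inf_{Q\text{ admissible}}\mathbb E_Q\,\mathcal E(\sigma)-\mathcal E_{\rm loc}(U).
$$

By [16, Propositions 2.4 and 2.7], every admissible law satisfies

$$
\mathbb E_Q\,\mathcal E(\sigma)-\mathcal E_{\rm loc}(U)=\frac12\,\mathbb E_Q\int_U\sum_{i=s,t}|\partial_i\sigma-v_i(\sigma)|^2\,dy, \tag{2.1}
$$

and $\Delta_{\rm coh}(U)=0$ if and only if $\Omega$ vanishes over $U$.

The curvature bound [16, Theorem 2.6] reads

$$
\Delta_{\rm coh}(U)\ge\mathcal C(U):=\sup_{\alpha:\,I_\alpha>0}\frac{2I_\alpha^2}{\bigl(B_\alpha+\sqrt{B_\alpha^2+4A_\alpha I_\alpha}\bigr)^2}. \tag{2.2}
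$$

Here $\alpha$ ranges over the compactly supported $C^1$ vertical one-forms over $U$, and $I_\alpha=\bigl|\int_U\int\alpha(\Omega)\,d\mu_y\,dy\bigr|$. The number $2A_\alpha$ is the supremum of $|d\alpha(X,X')|$ over vertical unit vectors. We will use only the fact that $B_\alpha\ge0$.

### 2.2. Growth and the fundamental group

The quotient $Y=\mathcal X/\mathbb Z^2$ is a closed manifold fibred over $\mathbb T^2$. With $N=\pi_1(M_0)$ and $\Gamma=\pi_1(Y)$, there is an exact sequence

$$
1\longrightarrow N\longrightarrow\Gamma\longrightarrow\mathbb Z^2\longrightarrow1. \tag{2.3}
$$

Let $\mathcal E_{\rm sec}(R)$ be the infimum of $\mathcal E(\sigma)$ over single sections on $U_R$, with no marginal constraint.

**Theorem 2.1 (Topological invariance of the growth).**

(a) Every nonflat periodic chamber satisfies $\Delta_{\rm coh}(U_R)\asymp\mathcal E_{\rm sec}(R)$.

(b) If two periodic chambers admit a homomorphism $\Gamma\to\Gamma'$ commuting with the projections to $\mathbb Z^2$, then $\mathcal E'_{\rm sec}(R)\le C\,\mathcal E_{\rm sec}(R)$.

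In particular, for nonflat chambers the order of growth of the gap depends only on (2.3).

Thus curvature decides whether there is a gap. The metric, the densities and the size of the curvature then affect only the constants.

Suppose now that $N$ is virtually abelian. We show in Section 4.2 that $\Gamma$ has a finite-index subgroup $\langle L,\gamma_s,\gamma_t\rangle$ with the following properties:

- $L\cong\mathbb Z^n$ is normal in $\Gamma$ and has finite index in $N$.
- The $\gamma_i$ project to $ke_i$ for some integer $k\ge1$, and $b=\gamma_t\gamma_s\gamma_t^{-1}\gamma_s^{-1}$ belongs to $L$.
- Conjugation by $\gamma_i$ acts on $V=L\otimes\mathbb R$ by a matrix $T_i$ with no negative real eigenvalue.

Let $D_i$ be the principal logarithm of $T_i$. For a $V$-valued one-form $a=a_s\,ds+a_t\,dt$, consider the equation

$$
\operatorname{curl}_Da:=(\partial_s+D_s)a_t-(\partial_t+D_t)a_s=b. \tag{2.4}
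$$

**Theorem 2.2 (Even exponents for virtually abelian fibres).** If $N$ is virtually abelian, there is a least integer $m\ge0$ for which (2.4) has a polynomial solution of degree at most $m$. It satisfies $m\le n$, and in the nonflat case

$$
\Delta_{\rm coh}(U_R)\asymp R^{2+2m}.
$$

Every $m\ge0$ occurs for a nonflat chamber with torus fibres.

**Corollary 2.3 (Curves and surfaces).** If a nonflat periodic chamber has fibres of dimension one or two, then $\Delta_{\rm coh}(U_R)\asymp R^2$ or $\Delta_{\rm coh}(U_R)\asymp R^4$.

### 2.3. Rational exponents

**Theorem 2.4 (Every rational exponent occurs).** For every rational $q\ge2$ there is a periodic chamber with nilmanifold fibres such that

$$
\Delta_{\rm coh}(U_R)\asymp R^q .
$$

There is also one with $\Delta_{\rm coh}(U_R)\asymp R^2\log R$. In each of these chambers, $|\Omega|\equiv\sqrt2$, and every square $U$ satisfies

$$
\mathcal E_{\rm loc}(U)=|U|,\qquad \mathcal C(U)\le2|U|. \tag{2.5}
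$$

The statement cannot hold for all real $q\ge2$. Indeed, $\Gamma$ is finitely presented, so Theorem 2.1 allows only countably many growth rates.

## 3. Examples

We first realize equation (2.4) by a chamber with torus fibres. We then replace the torus by a nilmanifold.

### 3.1. Affine torus chambers

Let $L$ be a lattice in a Euclidean space $V$, and let $b\in L$. Let $T_s,T_t$ be commuting automorphisms of $L$ with no negative real eigenvalue, and let $D_s,D_t$ be their principal logarithms. Put $T(y)=\exp(sD_s+tD_t)$. Choose a $V$-valued one-form $\omega$ on $\mathbb R^2$ with

$$
d\omega=T(y)b\,ds\wedge dt .
$$

**Lemma 3.1 (Periodic structure).** There are smooth maps $\varphi_s,\varphi_t:\mathbb R^2\to V$ such that the maps

$$
\gamma_i(y,z)=\bigl(y+e_i,\;T_iz+\varphi_i(y)\bigr)
$$

preserve the form $\theta=T(-y)(dz+\omega)$ on $\mathbb R^2\times V$, and $\gamma_t\gamma_s\gamma_t^{-1}\gamma_s^{-1}$ is translation by $b$.

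Thus $\mathbb R^2\times V/L$, with metric $ds^2+dt^2+|\theta|^2$ and Haar probability on each fibre, is a periodic chamber. The fields $\partial_i-\omega_i\cdot\partial_z$ are normal to the fibres and preserve Haar measure, so they are the local minimizers $v_i$. Their bracket is $-T(y)b\cdot\partial_z$.

For $m\ge1$ we will use the data

$$
V_m=\mathbb R[\xi,\eta]/(\xi^m,\eta^m),\qquad D_s=\xi,\qquad D_t=\eta,\qquad b=1. \tag{3.1}
$$

The monomials are declared orthonormal. The lattice $L$ is spanned by the elements $\xi^p\eta^{p'}/(p!\,p'!)$, and it is preserved by multiplication by $e^{\pm\xi}$ and $e^{\pm\eta}$.

### 3.2. Jet chambers

Use the data (3.1) and fix $j\ge2$. Put

$$
\lambda=3+2\sqrt2,\qquad w(y)=\lambda^{s+t}.
$$

Let $J$ be the space of $(j-1)$-jets of maps $\mathbb R^4\to V_m$. Its coordinates are $x\in\mathbb R^4$ and $z_\beta\in V_m$, for multi-indices $|\beta|<j$. Write $\mathbf 1_r$ for the $r$th unit multi-index, and set $z_\beta=0$ when $|\beta|=j$. On $\mathbb R^2\times J$ define

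$$
\zeta_r=w^{-1}dx_r,\qquad
\theta_\beta=w^{|\beta|}\,T(-y)\Bigl(dz_\beta-\sum_{r=1}^4z_{\beta+\mathbf 1_r}\,dx_r+\delta_{\beta0}\,\omega\Bigr). \tag{3.2}
$$

Let $G$ be the group generated by the translations $x\mapsto x+h$ and the maps $z_\beta\mapsto z_\beta+\partial^\beta P(x)$, where $P$ is a $V_m$-valued polynomial of degree less than $j$. This nilpotent group acts simply transitively on $J$ and preserves (3.2). The forms are also preserved by

$$
\gamma_i(y,x,z_\beta)=\bigl(y+e_i,\ \lambda x,\ \lambda^{-|\beta|}T_iz_\beta+\delta_{\beta0}\,\varphi_i(y)\bigr). \tag{3.3}
$$

Conjugation by $\gamma_i$ sends $h$ to $\lambda h$ and $P$ to $T_iP(\cdot/\lambda)$. By Lemma 3.1, the commutator of the two maps (3.3) adds the constant polynomial $1$.

To obtain compact fibres, take a second copy of $J$, with $\lambda$ replaced everywhere by its Galois conjugate $\lambda^{-1}=3-2\sqrt2$. Consider the subgroup of $G$ for which $h\in\mathbb Z[\sqrt2]^4$ and the coefficients of $P$ lie in $L+\sqrt2L$. Embed it in $G\times G$ by the identity and Galois conjugation, and call the image $\Lambda$.

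Since $\mathbb Z[\sqrt2]$ embeds in this way as a lattice in $\mathbb R^2$, the group $\Lambda$ is a cocompact lattice. The maps $\gamma_i$ normalize $\Lambda$, because $\lambda$ is a unit, and their commutator lies in $\Lambda$. Therefore

$$
\mathcal X_{m,j}=\mathbb R^2\times\Lambda\backslash(J\times J)
$$

is a periodic chamber. Its metric is $ds^2+dt^2$ plus the squares of the forms (3.2) in both copies, and $\mu_y$ is Haar probability.

**Proposition 3.2 (Growth in the jet chambers).** The chamber $\mathcal X_{m,j}$ satisfies $|\Omega|\equiv\sqrt2$ and (2.5). With $q=1+2(m+1)/j$,

$$
\Delta_{\rm coh}(U_R)\asymp
\begin{cases}
R^q,&q>2,\\
R^2\log R,&q=2,\\
R^2,&q<2.
\end{cases}
$$

### 3.3. A three-dimensional fibre with cubic growth

For $m=1$ and $j=2$, a smaller model suffices. Put $\omega=\frac12(s-t)(ds+dt)$. On $\mathbb R^2\times\mathbb R^3$, with fibre coordinates $(x,p,z)$, use the metric

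$$
ds^2+dt^2+w^{-2}dx^2+w^2dp^2+(dz-p\,dx+\omega)^2. \tag{3.4}
$$

The Heisenberg group $G$ acts by the isometries

$$
(x,p,z)\mapsto\bigl(x+h,\ p+h',\ z+h'x+\tfrac12hh'+c\bigr).
$$

Let $\Lambda$ consist of the elements with $h\in\mathbb Z[\sqrt2]$, $h'=\bar h/\sqrt2$ and $c\in\mathbb Z$, where the bar denotes Galois conjugation. This is a cocompact lattice, because $\frac12(h'h_1-hh_1')$ is an integer for any two of its elements.

The isometries $\gamma_i(y,x,p,z)=(y+e_i,\lambda x,\lambda^{-1}p,z+\varphi_i(y))$ normalize $\Lambda$ and commute modulo $\Lambda$. With Haar probabilities, $\mathbb R^2\times\Lambda\backslash\mathbb R^3$ is a periodic chamber.

**Proposition 3.3 (An exact cubic law).** For this chamber, as $R\to\infty$,

$$
\Delta_{\rm coh}(U_R)\sim2\log\lambda\int_{U_R}\operatorname{dist}(y,\partial U_R)\,dy=\frac83(\log\lambda)\,R^3 .
$$

The integral is the Monge cost of moving the uniform density on the square to its boundary. By Corollary 2.3, three is the least fibre dimension in which an exponent other than two or four occurs.

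## 4. Proofs

We first remove the marginal constraint and compare different chambers. We then solve the linear problem (2.4). The remaining subsections estimate the energy of a single section in the nilmanifold examples.

### 4.1. Reduction to one section

In a trivialization over $\overline U_R$, sections are maps from a square into a closed manifold. Smooth maps are strongly dense among such $H^1$ maps, because the domain has dimension two [14, Section 4]. We may therefore compute $\mathcal E_{\rm sec}(R)$ using sections that are smooth on $\overline U_R$. Since $dH$ is bounded, $\mathcal E_{\rm sec}(R)\ge cR^2$.

For $h\in\mathbb R^2$, let $\Phi_h$ be the time-one flow of $h_sv_s+h_tv_t$, so that $H\circ\Phi_h=H+h$. By periodicity, $(h,x)\mapsto\Phi_h(x)$ has bounded derivative for bounded $h$. Hence every Lipschitz map $u:\overline U_R\to\mathcal X$ with $|H\circ u-\mathrm{id}|\le K$ yields a section

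$$
\sigma(y)=\Phi_{y-H(u(y))}(u(y)),\qquad |d\sigma|\le C_K(1+|du|). \tag{4.1}
$$

**Lemma 4.1 (Randomization with bounded derivative).** There is a compactly supported random vector $\mathbf a$ and a smooth family of maps $\Theta_{\mathbf a}:\mathcal X\to\mathcal X$ such that $H\circ\Theta_{\mathbf a}=H$, $|d\Theta_{\mathbf a}|\le C$, and $\Theta_{\mathbf a}(x)$ has law $\mu_{H(x)}$ for every $x$.

*Proof.* We construct fibre-preserving maps on $Y$. They lift to $\mathcal X=\mathbb R^2\times_{\mathbb T^2}Y$, and compactness gives the derivative bound.

Choose finitely many vertical fields $X_r$ spanning the vertical bundle, and let $S_a$ be the time-one flow of $\sum a_rX_r$. For small $\delta$ and every $x$, the map $a\mapsto S_a(x)$ is a submersion from the ball $B_{2\delta}$ into the fibre of $x$. The image of $B_\delta$ contains a fibre ball about $x$ whose radius is independent of $x$.

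The fibres are connected and have bounded diameter. So for a fixed large $n$, the map

$$
\mathbf a=(a^1,\dots,a^n)\longmapsto S_{\mathbf a}(x)=S_{a^n}\circ\dots\circ S_{a^1}(x)
$$

is a submersion on $B_{2\delta}^n$ and sends $B_\delta^n$ onto the fibre. Give $\mathbf a$ a smooth density that is positive exactly on $B_\delta^n$. Integration along the fibres of this submersion shows that $S_{\mathbf a}(x)$ has a positive density $f_x$ with respect to $\mu_{H(x)}$, jointly smooth in both points.

We correct this density by Moser's flow [12]. On the fibre of $x$, solve $\operatorname{div}_\mu\nabla\phi_x=f_x-1$ with zero mean, where $\mu=\mu_{H(x)}$. The solution depends smoothly on $x$. Let $\Psi_x$ be the flow of $\nabla\phi_x/((1-\tau)f_x+\tau)$ from $\tau=0$ to $\tau=1$. It sends $f_x\mu$ to $\mu$. Set $\Theta_{\mathbf a}(x)=\Psi_x(S_{\mathbf a}(x))$. ∎

*Proof of Theorem 2.1.*

*Step 1: part (a).* If $\sigma$ is a smooth section, the law of $\Theta_{\mathbf a}\circ\sigma$ is admissible and has expected energy at most $C\mathcal E(\sigma)$. Thus

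$$
\mathcal E_{\rm sec}(R)\le\Delta_{\rm coh}(U_R)+\mathcal E_{\rm loc}(U_R)\le C\,\mathcal E_{\rm sec}(R).
$$

For $R\ge1$, the square $U_R$ contains at least $R^2$ disjoint integer translates of $(0,1)^2$. In a nonflat chamber each has the same positive gap. Restricting a law to these translates and using (2.1) gives $\Delta_{\rm coh}(U_R)\ge cR^2\ge c'\mathcal E_{\rm loc}(U_R)$. This proves (a).

*Step 2: a singular map between the chambers.* Fix a smooth triangulation of $Y$, with two-skeleton $Y^{(2)}$. In the barycentric subdivision, let $Z$ be the subcomplex spanned by the barycentres of simplices of dimension at least three. It is empty or has codimension three.

Each simplex of the subdivision is the join of a face in $Y^{(2)}$ and a face in $Z$. Projection along the join segments gives a retraction $Y\setminus Z\to Y^{(2)}$. Its local Lipschitz constant is at most $C\sqrt\varpi$, where

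$$
\varpi=1+\operatorname{dist}(\cdot,Z)^{-2}\in L^1(Y).
$$

Since $Y^{(2)}$ is a finite two-complex with fundamental group $\Gamma$, the given homomorphism is induced by a Lipschitz map $Y^{(2)}\to Y'$. This map lifts $\mathbb Z^2$-equivariantly, because the homomorphism commutes with the projections. Denote the lifts of $Z$ and $\varpi$ by the same letters. Composing with the lifted retraction gives a map $P:\mathcal X\setminus Z\to\mathcal X'$ with local Lipschitz constant at most $C\sqrt\varpi$. The function $H'\circ P-H$ is bounded, by equivariance and because the retraction moves each point within one simplex.

*Step 3: averaging.* Let $\sigma$ be a smooth section of $\mathcal X$ over $\overline U_R$. Take $h$ uniform in $(0,1)^2$ and independent of $\mathbf a$, and put $u=\Theta_{\mathbf a}\circ\Phi_h\circ\sigma$. Then $|du|\le C|d\sigma|$, and for every $y$,

$$
\mathbb E\,\varpi(u(y))=\int_{(0,1)^2}\int\varpi\,d\mu_{y+h}\,dh\le C.
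$$

If $u(y_*)\in Z$ for some $y_*\in\overline U_R$, then $\varpi(u(y))$ is at least a positive multiple of $|y-y_*|^{-2}$, which is not integrable on $U_R$. Hence $u$ almost surely avoids $Z$. The map $P\circ u$ is then Lipschitz, and

$$
\mathbb E\int_{U_R}|d(P\circ u)|^2\le C\,\mathcal E(\sigma).
$$

Apply (4.1) in $\mathcal X'$ to a realization whose energy is at most the mean. Since $\mathcal E(\sigma)\ge cR^2$, this proves (b). ∎

### 4.2. The linear problem

*Proof of Lemma 3.1.* Let $\tau_i$ be translation by $e_i$. The map $\gamma_i$ preserves $\theta$ exactly when $d\varphi_i=T_i\omega-\tau_i^*\omega$. The right side is closed, so such a $\varphi_i$ exists. The maps $\gamma_t\gamma_s$ and $\gamma_s\gamma_t$ differ by the translation

$$
c=T_t\varphi_s(y)+\varphi_t(y+e_s)-T_s\varphi_t(y)-\varphi_s(y+e_t).
$$

This vector is constant in $y$, because both maps preserve $\theta$.

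Put $W=(T_s-1)V+(T_t-1)V$. The principal logarithm satisfies $D_iV\subset(T_i-1)V$, so $T(y)$ acts trivially on $V/W$. Modulo $W$ we obtain

$$
c\equiv\int_0^{e_s}d\varphi_t-\int_0^{e_t}d\varphi_s\equiv\oint_{\partial[0,1]^2}\omega\equiv b.
$$

Adding constants to $\varphi_s,\varphi_t$ changes $c$ by an arbitrary element of $W$. We can therefore arrange that $c=b$. ∎

The identity $d(T(y)a)=T(y)\operatorname{curl}_Da\,ds\wedge dt$ has the following consequence. On a square, the smooth solutions of (2.4) are exactly the forms

$$
a=T(-y)(dz+\omega),\qquad z\text{ a smooth }V\text{-valued function}. \tag{4.2}
$$

For the data (3.1) we also need a test identity. Write $a_i^{p,p'}$ for the coefficient of $\xi^p\eta^{p'}$ in $a_i$. Let $f_1(s)f_2(t)$ be smooth and compactly supported in the square. Multiply the $(p,p')$ component of (2.4) by $f_1^{(p)}f_2^{(p')}$, sum over $0\le p,p'<m$, and integrate by parts. The sums telescope, leaving

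$$
\int f_1f_2=\sum_{p=0}^{m-1}\int\Bigl(f_1^{(p)}f_2^{(m)}\,a_s^{p,m-1}-f_1^{(m)}f_2^{(p)}\,a_t^{m-1,p}\Bigr). \tag{4.3}
$$

*Proof of Theorem 2.2.*

*Step 1: reduction to a torus chamber.* Choose a characteristic free abelian subgroup $L$ of finite index in $N$. The group $\Gamma/L$ is finitely generated with finite commutator subgroup, so its centre has finite index. Hence suitable $k$th powers $\gamma_s,\gamma_t$ of lifts of $e_s,e_t$ commute modulo $L$. Replacing $k$ by a suitable multiple removes all negative real eigenvalues. This gives the subgroup described in Section 2.2.

This subgroup defines a finite cover of $\mathcal X$, which is a periodic chamber for the projection $H/k$. Smooth sections over squares lift to the cover, and Dirichlet energy is invariant under dilation of the domain. The least section energy of the cover on $U_R$ is therefore $\mathcal E_{\rm sec}(kR)$.

The group of the cover is isomorphic, over $\mathbb Z^2$, to that of the affine torus chamber with data $(L,T_s,T_t,b)$. By Theorem 2.1 and (4.2), it remains to prove

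$$
R^2+\inf\bigl\{\|a\|_{L^2(U_R)}^2:\operatorname{curl}_Da=b\bigr\}\asymp R^{2+2m}.
$$

*Step 2: upper bound.* Split $V$ into the generalized kernel of $D_s$ and an invariant complement, and write $b=b_0+b_1$ accordingly. Then

$$
a_s=0,\qquad a_t=\int_0^se^{-\tau D_s}b_0\,d\tau+D_s^{-1}b_1 \tag{4.4}
$$

is a polynomial solution of degree at most $n$. Hence $m$ exists and $m\le n$. A solution of degree at most $m$ gives the upper bound.

*Step 3: lower bound.* We may assume $m\ge1$. Let $\mathcal P$ be the space of $V$-valued polynomials of degree less than $m$. By minimality of $m$, the vector $b$ has positive distance from the subspace $\operatorname{curl}_D(\mathcal P^2)$ of $\mathcal P$, in any fixed norm.

Let $a$ solve (2.4) on $U_R$. Fix $\chi\in C_c^\infty(U_{1/2})$ of integral one, and put $a^R=a*(R^{-2}\chi(\cdot/R))$ near the origin. The equation has constant coefficients, so $a^R$ also solves it. Let $\pi\in\mathcal P^2$ be the Taylor polynomial of $a^R$ at zero. The coefficients of $b-\operatorname{curl}_D\pi=\operatorname{curl}_D(a^R-\pi)$ are bounded by $C|\nabla^ma^R(0)|$. Therefore

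$$
c\le|\nabla^ma^R(0)|\le CR^{-m-1}\|a\|_{L^2(U_R)},
$$

which is the required bound.

*Step 4: every degree occurs.* For the data (3.1), formula (4.4) has degree $m$. No solution has smaller degree, since the right side of (4.3) would then vanish for all test functions. For degree zero, use $V_2$ with $b=\xi$ and the solution $a=dt$. All these chambers are nonflat, because $b\ne0$. ∎

*Proof of Corollary 2.3.* The fundamental group of a closed curve or surface is either virtually abelian of rank at most two or non-elementary hyperbolic.

In the first case, split $V$ into the joint generalized kernel of $D_s,D_t$ and an invariant complement. On the complement, some real combination $c_sD_s+c_tD_t$ is invertible. On the generalized kernel, some nontrivial combination vanishes, since commuting nilpotent matrices of size at most two are linearly dependent. On either summand, the choice $(a_s,a_t)=(-c_tu,c_su)$ turns (2.4) into

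$$
(c_s\partial_s+c_t\partial_t+c_sD_s+c_tD_t)u=b.
$$

This has a constant solution on the complement and a linear solution on the generalized kernel. Hence $m\le1$.

In the second case we use Mosher's theorem [13]: an extension of finitely generated groups with non-elementary hyperbolic kernel has a quasi-isometric section. It gives lifts $\gamma_k\in\Gamma$ of the points $k\in\mathbb Z^2$ such that $\gamma_k^{-1}\gamma_{k'}$ lies in a fixed finite set whenever $k,k'$ are neighbours.

Fix $x_0$ in the universal cover of $\mathcal X$, and send $k$ to $\gamma_kx_0$. Extend this map over the edges of the integer grid by translates of finitely many paths. The boundaries of the unit squares then become translates of finitely many loops, each of which bounds a Lipschitz disc. We obtain a Lipschitz map $u:\mathbb R^2\to\mathcal X$ with $H\circ u-\mathrm{id}$ bounded. Formula (4.1) gives $\mathcal E_{\rm sec}(R)\le CR^2$. ∎

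### 4.3. Two-sided bounds in the jet chambers

Let $\sigma$ be a smooth section of $\mathcal X_{m,j}$ over $\overline U_R$. By Fubini's theorem, we can translate the unit grid so that the integral of $|d\sigma|^2$ along its lines in $U_R$ is at most $4\mathcal E(\sigma)$. For each unit edge $\varepsilon\subset U_R$ of this grid, put $l_\varepsilon=\int_\varepsilon|d\sigma|$. Then

$$
l_\varepsilon\ge1,\qquad\sum_\varepsilon l_\varepsilon^2\le4\,\mathcal E(\sigma). \tag{4.5}
$$

Let $S\ge1$ be an integer. Take a closed square of side $mS$ in $U_R$ with corners at grid vertices, and divide it into $m^2$ equal squares. We call the union of their boundaries a *window of scale $S$*.

**Lemma 4.2 (Flux through a window).** Every window $\mathcal W$ of scale $S$ satisfies

$$
\sum_{\varepsilon\subset\mathcal W}l_\varepsilon^{\,j}\ge cS^{m+1}.
$$

*Proof.*

*Step 1: control of the jet coordinates.* Lift $\sigma$ to $J\times J$ and keep the first component. Subtract a polynomial jet so that all $z_\beta$ vanish at the upper right corner of $\mathcal W$. This leaves the pulled-back forms (3.2) unchanged, and each has norm at most $|d\sigma|$.

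Put $Z_\beta=w^{|\beta|}T(-y)z_\beta$. Every $y\in\mathcal W$ is joined to the upper right corner by a path in $\mathcal W$ along which both coordinates are nondecreasing. For $1\le|\beta|<j$, integration of (3.2) along this path gives

$$
Z_\beta(y)=-\int\lambda^{-|\beta|\,|y'-y|_1}\,T(y-y')\Bigl(\theta_\beta+\sum_rZ_{\beta+\mathbf 1_r}\zeta_r\Bigr)(y'). \tag{4.6}
$$

The matrix $T$ grows polynomially and $\log\lambda>1$. The kernel is therefore bounded by $Ce^{-|y'-y|_1}$.

Let $d(\varepsilon,\varepsilon')$ be the $\ell^1$ distance between midpoints, and set

$$
\bar l_\varepsilon=\max_{\varepsilon'\subset\mathcal W}e^{-d(\varepsilon,\varepsilon')/(2j)}\,l_{\varepsilon'}.
$$

Then $\bar l_{\varepsilon'}\le e^{d(\varepsilon,\varepsilon')/(2j)}\bar l_\varepsilon$, and $\sum_{\mathcal W}\bar l_\varepsilon^{\,j}\le C\sum_{\mathcal W}l_\varepsilon^{\,j}$. Since $Z_\beta=0$ for $|\beta|=j$, downward induction in (4.6) gives

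$$
\sup_\varepsilon|Z_\beta|\le C\sum_{\varepsilon'\subset\mathcal W}e^{-d(\varepsilon,\varepsilon')}\,\bar l_{\varepsilon'}^{\,j-|\beta|}\le C\,\bar l_\varepsilon^{\,j-|\beta|}\qquad(1\le|\beta|<j).
$$

The form $a=T(-y)(dz_0+\omega)$ equals $\theta_0+\sum_rZ_{\mathbf 1_r}\zeta_r$. Consequently,

$$
\int_{\mathcal W}|a|\le C\sum_{\varepsilon\subset\mathcal W}l_\varepsilon^{\,j}. \tag{4.7}
$$

*Step 2: a spline test function.* By (4.2), the form $a$ solves (2.4). Let $f$ be the $m$-fold convolution power of the uniform probability density on $[0,S]$. Then

$$
\int f=1,\qquad |f^{(p)}|\le\frac CS\quad(p<m),\qquad f^{(m)}=S^{-m}\sum_{p=0}^m(-1)^p\binom mp\delta_{pS}.
$$

Take $f_1,f_2$ in (4.3) to be the translates of $f$ fitted to the window. This is justified by mollification, since $a$ is smooth. The right side of (4.3) involves only the values of $a$ on $\mathcal W$, and it gives $1\le CS^{-m-1}\int_{\mathcal W}|a|$. Combine this with (4.7). ∎

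The next lemma turns a solution of the linear equation into a section, at a cost of $|a|^{2/j}$ per unit area.

**Lemma 4.3 (Jet interpolation).** Let $a$ be a smooth solution of (2.4) on $\overline U_{R+3}$, for the data (3.1). Then $\mathcal X_{m,j}$ satisfies

$$
\mathcal E_{\rm sec}(R)\le C\sum_{k\in\mathbb Z^2\cap U_{R+1}}\rho_k^2,\qquad
\rho_k=\Bigl(1+\sup_{k+\overline U_2}|a|\Bigr)^{1/j}.
$$

*Proof.* Write $a=T(-y)(dz+\omega)$, and fix a polynomial solution $a^0$ of (2.4). Its translates are also solutions. By (4.2), there are functions $c_k$ with $c_k(k)=z(k)$ and $T(-y)(dc_k+\omega)=a^0(y-k)$.

Call $k$ *active* at $y\in\overline U_R$ if $y\in k+U_1$. If $k,k'$ are both active, then $k+\overline U_1\subset k'+\overline U_2$. Integrating $d(c_k-z)$ from $k$ to $y$ therefore gives, at $y$,

$$
|T(-y)(dc_k+\omega)|\le C,\qquad |T(-y)(c_k-z)|\le C\rho_{k'}^{\,j}. \tag{4.8}
$$

Choose a nonnegative $\chi\in C_c^\infty(-1,1)$ whose integer translates sum to one, and put $\chi_k(y)=\chi(s-k_s)\chi(t-k_t)$. Label the four parity classes of $\mathbb Z^2$ by $[k]\in\{1,2,3,4\}$. Each class has at most one active point. With $\mathbf e_r$ the standard basis of $\mathbb R^4$, define

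$$
u(y)=\sum_k\rho_k\,\chi_k(y)\,\mathbf e_{[k]}.
$$

Then $2|u|$ is at least the smallest active $\rho_k$, and in particular at least one.

Choose a smooth partition of unity $\psi_1,\dots,\psi_4$ on $\mathbb R^4\setminus\{0\}$, homogeneous of degree zero, with $\psi_r(x)=0$ when $|x_r|\le|x|/4$. Define a map into $J$ by

$$
x(y)=w(y)u(y),\qquad z_\beta(y)=\sum_{k\text{ active}}c_k(y)\,\partial^\beta\psi_{[k]}(x(y)).
$$

If $u_r(y)=0$, then $\psi_r$ vanishes near $x(y)$. This has two consequences. First, near any point $y_0$, the sum can be taken over the indices active at $y_0$, so the map is smooth. Second, $\sum_{k\text{ active}}\partial^\beta\psi_{[k]}(u)=\delta_{\beta0}$ for every $\beta$.

Using these facts and homogeneity, we find $\zeta_r=du_r+(\log\lambda)\,u_r(ds+dt)$ and

$$
\theta_\beta=\sum_k\partial^\beta\psi_{[k]}(u)\,T(-y)(dc_k+\omega)
+\delta_{|\beta|,\,j-1}\sum_{k,r}\partial^{\beta+\mathbf 1_r}\psi_{[k]}(u)\,T(-y)(c_k-z)\,\zeta_r,
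$$

with sums over active $k$. The first sum is bounded. In the second, the derivatives of $\psi_{[k]}$ are $O(|u|^{-j})$, while $|T(-y)(c_k-z)|\le C|u|^j$ by (4.8).

All the forms are therefore bounded by $C\sum_{k\text{ active}}\rho_k$. Use the same construction with $w^{-1}$ in the second copy of $J$, project to $\mathcal X_{m,j}$, and integrate. ∎

*Proof of Proposition 3.2.*

*Local energy and curvature.* A bar will denote the second copy of $J$. The fields $\partial_i-\omega_i\cdot(\partial_{z_0}+\partial_{\bar z_0})$ have unit length, are normal to the fibres, and preserve Haar measure. They are therefore the $v_i$, and

$$
\mathcal E_{\rm loc}(U)=|U|,\qquad\Omega=-T(y)b\cdot(\partial_{z_0}+\partial_{\bar z_0}),\qquad|\Omega|=\sqrt2 .
$$

The vertical fields

$$
X=w\Bigl(\partial_{x_1}+\sum_\beta z_{\beta+\mathbf 1_1}\cdot\partial_{z_\beta}\Bigr),\qquad X'=w^{-1}\,T(y)b\cdot\partial_{z_{\mathbf 1_1}}
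$$

belong to the frame dual to (3.2). They descend to the quotient, have unit length, and preserve Haar measure. Together with their analogues in the second copy, they satisfy $\Omega=[X,X']+[\bar X,\bar X']$.

Integration by parts on a fibre gives $\int\alpha([X,X'])\,d\mu_y=-\int d\alpha(X,X')\,d\mu_y$. Hence $I_\alpha\le4A_\alpha|U|$. Each quotient in (2.2) is at most $I_\alpha/(2A_\alpha)$, which proves (2.5).

The chamber is nonflat, so by Theorem 2.1 it remains to estimate $\mathcal E_{\rm sec}$.

*Lower bound.* For large $R$ and $S\le R/(2m)$, there are at least $R^2$ windows of scale $S$, and each edge lies in at most $CS$ of them. By Lemma 4.2, the sum of $\min(1,l_\varepsilon^{\,j}S^{-m-1})$ over each window is at least a positive constant. Summing over the windows gives

$$
\sum_\varepsilon\min\bigl(1,\;l_\varepsilon^{\,j}S^{-m-1}\bigr)\ge c\,\frac{R^2}S. \tag{4.9}
$$

Take $S=\lfloor R/(2m)\rfloor$ and use $\min(1,\tau)\le\tau^{2/j}$. With (4.5), this gives $\mathcal E(\sigma)\ge cR^{1+2(m+1)/j}=cR^q$.

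If $q=2$, then $j=2(m+1)$. Multiply (4.9) by $S$ and sum over the powers of two up to $R/(2m)$. Since $m\ge1$,

$$
\sum_{S\text{ dyadic}}S\,\min\bigl(1,(l^2/S)^{m+1}\bigr)\le Cl^2 .
$$

Therefore $\mathcal E(\sigma)\ge cR^2\log R$. For $q<2$, the general bound $cR^2$ suffices.

*Upper bound.* We concentrate the source on successively coarser grids. With $\chi$ as in Lemma 4.3, put

$$
h_\nu(s)=2^\nu\sum_{p\in\mathbb Z}\chi(s-R-4-2^\nu p).
$$

Each $h_\nu$ has mean one, and $h_0=1$. Let $K$ be the least integer with $2^K\ge2R+8$. Then $h_K=0$ on $[-R-3,R+3]$.

Let $g_\nu$ be the $2^{\nu+1}$-periodic function of mean zero with $g_\nu^{(m)}=h_\nu-h_{\nu+1}$. The integral of $|g_\nu^{(m)}|$ over a period is at most $2^{\nu+2}$. Repeated integration gives $|g_\nu^{(p)}|\le C2^{\nu m}$ for $p<m$. Define

$$
a_t=\sum_{\nu=0}^{K-1}h_\nu(t)\sum_{p=0}^{m-1}(-\xi)^pg_\nu^{(m-1-p)}(s),\qquad
a_s=-\sum_{\nu=0}^{K-1}h_{\nu+1}(s)\sum_{p=0}^{m-1}(-\eta)^pg_\nu^{(m-1-p)}(t).
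$$

Because $\xi^m=\eta^m=0$,

$$
\operatorname{curl}_Da=\sum_{\nu=0}^{K-1}\bigl(g_\nu^{(m)}(s)h_\nu(t)+h_{\nu+1}(s)g_\nu^{(m)}(t)\bigr)=1-h_K(s)h_K(t).
$$

Thus $a$ solves (2.4) on $\overline U_{R+3}$.

The terms with index $\nu$ are bounded by $C2^{\nu(m+1)}$. Their supports meet at most $CR^22^{-\nu}$ of the squares $k+\overline U_2$ appearing in Lemma 4.3. That lemma and the subadditivity of $\tau\mapsto\tau^{2/j}$ give

$$
\mathcal E_{\rm sec}(R)\le CR^2\sum_{\nu=0}^{K-1}2^{\nu(q-2)}.
$$

Since $2^K\asymp R$, this matches the lower bound in all three cases. ∎

*Proof of Theorem 2.4.* If $q>2$ is rational, write $q-1=n_1/n_2$ with integers $n_1>n_2\ge1$. Apply Proposition 3.2 with $m=n_1-1$ and $j=2n_2$. The choices $(m,j)=(1,4)$ and $(1,5)$ give $R^2\log R$ and $R^2$, respectively. ∎

### 4.4. The cubic constant

*Proof of Proposition 3.3.* Put $\ell=\log\lambda$. For a lifted smooth section, set $X=w^{-1}x$ and $Z=wp$. The three fibre forms in (3.4) pull back to

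$$
\zeta=dX+\ell X(ds+dt),\qquad\theta_1=dZ-\ell Z(ds+dt),\qquad\theta_0=dz-Z\zeta+\omega .
$$

Write $\mathcal F=\frac12\int_{U_R}(|\zeta|^2+|\theta_1|^2+|\theta_0|^2)$, so that $\mathcal E(\sigma)=|U_R|+\mathcal F$. As in the jet chambers, $\mathcal E_{\rm loc}(U_R)=|U_R|$.

Act on the lift by an element of $G$ whose coset in $\Lambda\backslash G$ has Haar distribution. This preserves $\mathcal F$ and produces Haar marginals. Hence $\Delta_{\rm coh}(U_R)=\inf\mathcal F$.

*Upper bound.* With $\tau=s-t$, take

$$
X=\frac{(1+\tau^2)^{1/4}}{\sqrt{2\ell}},\qquad Z=\frac\tau{2\ell X},\qquad z=\int_0^\tau Z\,dX .
$$

Then $\theta_0=0$, the derivatives of $X$ and $Z$ are bounded, and $Z^2\le X^2\le(1+|\tau|)/(2\ell)$. The forms $d\tau$ and $ds+dt$ are orthogonal, so

$$
\mathcal F\le\ell\int_{U_R}|s-t|\,dy+CR^2=\tfrac83\ell R^3+CR^2 .
$$

*Lower bound.* We may assume $\mathcal F\le CR^3$. On $(-R,R)$, the Laplacian with weight $e^{\pm2\ell s}$ has first nonzero Neumann eigenvalue $\ell^2+(\pi/2R)^2$. The product weights $w^{\pm2}$ on $U_R$ have the same spectral gap. Using an element of $G$, subtract from $x$ its $w^{-2}$-mean and from $p$ its $w^2$-mean. Then

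$$
\int_{U_R}(X^2+Z^2)\le2\ell^{-2}\mathcal F\le CR^3. \tag{4.10}
$$

Fix $\psi_0\in C_c^\infty(U_1)$ with $|\partial_s\psi_0|+|\partial_t\psi_0|\le1$, and put $\psi=R\psi_0(\cdot/R)$. We have $d(\theta_0+Z\zeta)=ds\wedge dt$ and $Z\zeta+X\theta_1=d(XZ)$. Stokes' formula gives

$$
R^3\int\psi_0=-\int d\psi\wedge\theta_0-\frac12\int d\psi\wedge(Z\zeta-X\theta_1). \tag{4.11}
$$

The first term on the right is $O(R^{5/2})$, by Cauchy–Schwarz.

Let $\varrho$ be either $|\partial_s\psi|$ or $|\partial_t\psi|$. It has compact support and Lipschitz constant $O(1/R)$. Expand the squares, integrate the cross terms by parts, and use (4.10). For either direction $i$, this gives

$$
\ell^2\int\varrho\,(X^2+Z^2)\le\int\varrho\,\bigl(\zeta(e_i)^2+\theta_1(e_i)^2\bigr)+O(R^2).
$$

For the other direction $i'$, we have the pointwise bound

$$
|Z\zeta(e_{i'})-X\theta_1(e_{i'})|\le\frac1{2\ell}\Bigl(\ell^2(X^2+Z^2)+\zeta(e_{i'})^2+\theta_1(e_{i'})^2\Bigr).
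$$

Combine these two estimates with $\varrho=|\partial_i\psi|$ and sum over $i$. The last term in (4.11) is then at most

$$
\frac1{4\ell}\int\bigl(|\partial_s\psi|+|\partial_t\psi|\bigr)\bigl(|\zeta|^2+|\theta_1|^2\bigr)+O(R^2)\le\frac{\mathcal F}{2\ell}+O(R^2).
$$

Hence $\liminf R^{-3}\Delta_{\rm coh}(U_R)\ge2\ell\int\psi_0$.

Mollifications of $(\operatorname{dist}(\cdot,\partial U_1)-\delta)_+$ are admissible choices of $\psi_0$. Their integrals approach $\int_{U_1}\operatorname{dist}(y,\partial U_1)\,dy=4/3$, which completes the proof. ∎

## 5. Conclusions

On small nonflat squares, the coherence gap has exponent four. On large squares of a nonflat periodic chamber, its growth is an invariant of a group extension. Virtually abelian fibre groups give exactly the positive even exponents, while nilmanifold fibres give every rational exponent at least two. In the nilmanifold examples, the curvature bound (2.2) detects only a cost proportional to area.

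We have not determined the full set of growth rates. In particular, we do not know whether a periodic chamber can have an irrational exponent or superpolynomial growth. For $j>2$, it would also be interesting to identify a limiting branched transport problem that gives the leading constant.
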